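# HOW MANY REAL OUTCOMES IS A SURROGATE WORTH? SHARP THRESHOLDS FOR IMPUTING BINARY OUTCOMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Surrogates are often used to fill in missing outcomes before an off-the-shelf estimator of the conditional average treatment effect (CATE) is applied. We ask when this is valid for every downstream analysis at once. That is, when can the imputed data be made close in total variation to a study in which a larger fraction $\lambda$ of the outcomes was really measured? We treat binary outcomes that are missing at random, under positivity.

Suppose the outcome regression is $\alpha$-Hölder in $d$ covariates with bounded design density, and $\alpha>d/2$. Given uniformly consistent nuisance estimators that satisfy a product-rate condition, an explicit imputation attains every $\lambda$ bounded away from the limit set by the semiparametric efficiency bound. The surrogate distribution need not be smooth. In a local model with known labeling probabilities, no larger $\lambda$ is attainable, and the optimal error is $n^{1/2-\alpha/d}$ up to logarithms. For $\alpha\le d/2$, no imputation improves on rejection sampling of the complete cases.

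Our imputation overwrites observed outcomes, and we determine when they can be kept. Let $\alpha>d/2$, let the labeling probability be constant, and let the law of the surrogate given the outcome, treatment and covariates be known to relative error $n^{-\kappa}$. Keeping the observed outcomes permits the full gain when $\kappa>d/(4\alpha)$, and no gain when $\kappa<d/(4\alpha)$.

## 1 INTRODUCTION

Heterogeneous treatment effects are estimated with a large collection of methods, including forests, neural networks, Bayesian models and meta-learners. Most are designed and analyzed for complete data. When the primary outcome is costly, it is measured on some units only, while surrogate outcomes are recorded for everyone.

The SA-learner paper (Anonymous, n.d.) proposes a way to connect the two settings. Its Algorithm 1 replaces every outcome, observed or not, by a prediction from the surrogates, and passes the result to any CATE estimator. Predictions do not have the distribution of outcomes, so the guarantees of that estimator do not carry over. The paper therefore turns to one particular doubly robust learner and bounds its risk.

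We return to the original goal and seek imputed data whose joint law is nearly that of real data. Then every risk bound in probability, confidence band, test or credible set behaves on the imputed data as it would on real data. The central quantity is the largest number of outcomes that can be produced in this way. Efficiency theory suggests an upper limit. It does not say whether one data set can reach that limit for all purposes at once.

Our contributions, all for binary outcomes under positivity, are as follows.

- **Surrogate information can be converted into outcomes.** We give a doubly robust imputation that approaches the efficiency limit. It requires the outcome regression to be approximable to $o(n^{-1/2})$ by a linear space with leverage at most $n/\log^6 n$. It also requires uniform consistency and a product rate for the nuisance estimators (Theorem 1).
- **The conversion is all or nothing.** In a local Hölder model with known labeling probabilities, the attainable fraction drops at $\alpha=d/2$ from the efficiency limit to the complete-case level, however informative the surrogate is. Above the threshold we find the optimal error up to logarithms (Theorem 2).
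- **Changing observed outcomes can be necessary.** In the same model, with constant labeling probability and $\alpha>d/2$, rules that only fill in blanks face a second threshold. They need the surrogate distribution to precision about $n^{-d/(4\alpha)}$. Rules that overwrite need only a small constant precision (Theorem 3).

## 2 RELATED WORKS

### 2.1 Surrogates and semi-supervised inference

The pseudo-outcome we use is due to Robins et al. (1994). Kallus & Mao (2024) derived efficiency bounds for treatment effects with surrogates. Prediction-powered methods (Angelopoulos et al., 2023; Ji et al., 2025; Zhao & Candès, 2025) correct a specified estimator. Xia & Wainwright (2024) bound the risk of regression on surrogate-based pseudo-responses. In each case the target or the learner is fixed in advance.

### 2.2 Imputation and sample amplification

Multiple imputation (Rubin, 1987) requires combining rules, whose validity depends on compatibility between imputer and analyst (Meng, 1994).

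Our criterion is that of sample amplification (Axelrod et al., 2020; 2024), which enlarges a sample without auxiliary data. For $p$-dimensional Gaussian means and many other regular models, the attainable relative gain there is of order $p^{-1/2}$. With surrogates we obtain a constant-factor gain in infinite dimension. Axelrod et al. (2020) also showed that retaining the original sample can obstruct amplification of high-dimensional Gaussians. Theorem 3 has a different cause: it comes from uncertainty about the surrogates.

### 2.3 Comparison of experiments

Our optimal error is a deficiency in the sense of Le Cam (1964). The smoothness $d/2$ is familiar from asymptotic equivalence with white noise (Brown & Low, 1996; Nussbaum, 1996; Grama & Nussbaum, 1998; Brown & Zhang, 1998; Reiß, 2008; see Jirak et al., 2026, for additive models). Those results do not allow an unknown, nonsmooth nuisance distribution, and they do not compare labeling fractions.

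Our construction borrows four ideas:

- moment-matching multipliers (Mammen, 1993);
- completing a random covariance to a fixed one (Eldan et al., 2020);
- approximating signed kernels by Markov kernels (Lou et al., 2024; 2025);
- splitting a Gaussian observation (Rasines & Young, 2023).

**Notation.** We write $\phi_\Sigma$ for the $N(0,\Sigma)$ density and $\mathrm{TV}$ for total variation distance. Matrix norms are operator norms unless marked $F$ for Frobenius. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$, uniformly given the fixed constants. The constant $C$ may change between lines.

## 3 PROBLEM FORMULATION

Let $W=(X,A)$ collect the covariates and a binary treatment. Let $S$ be a surrogate in a standard Borel space, $Y\in\{0,1\}$ the outcome, and $R$ the indicator that $Y$ is observed. We observe $n$ independent copies of $Z=(W,S,R,RY)$. Define

$$\mu(w,s)=\mathbb E[Y\mid W=w,S=s],\qquad \nu(w)=\mathbb E[Y\mid W=w],\qquad v=\nu(1-\nu).$$

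Under consistency and ignorability, the CATE is $\tau(x)=\nu(x,1)-\nu(x,0)$.

**Assumption 1.** *For a constant $c>0$:*

*(a) Missing at random: $\mathbb P(R=1\mid W,S,Y)=\rho(W,S)$.*

*(b) Positivity: $\rho\ge c$ and $c\le\nu\le1-c$.*

For a function $\lambda(w)\in[0,1]$, let $Q_\lambda$ be the following law of $(W,\tilde Y)$. Given $W$, the label $\tilde Y$ is NA with probability $1-\lambda(W)$, and otherwise it is Bernoulli$(\nu(W))$. For constant $\lambda$, the labeled units under $Q_\lambda^n$ form an ordinary complete sample of about $\lambda n$ units.

An *imputation rule* is a randomized map from $Z_1,\dots,Z_n$ to $n$ such pairs. Its *error* is the total variation distance between the law of its output and $Q_\lambda^n$. If the error is $\Delta$, the probability of any event concerning any analysis of the output is within $\Delta$ of its probability under real data. The analysis sees only the output, and not $S$ or the original $R$.

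Two benchmarks will appear. Put

$$\zeta=\mu+\frac{R}{\rho}(Y-\mu),\qquad \sigma^2(w)=\mathrm{Var}(\zeta\mid w)=\mathrm{Var}(\mu\mid w)+\mathbb E\Big[\frac{\mu(1-\mu)}{\rho}\,\Big|\,w\Big],$$

and

$$\underline\lambda(w)=\operatorname*{ess\,inf}_{s}\rho(w,s),\qquad \overline\lambda(w)=\frac{v(w)}{\sigma^2(w)},$$

where the essential infimum is under the law of $S$ given $W=w$. The first is what rejection sampling of the complete cases delivers. The second is the labeling fraction whose information equals the efficiency bound. Always $\underline\lambda\le\overline\lambda\le1$.

For constant $\rho$, let $\gamma=\mathrm{Var}(\mu\mid w)/v$ be the fraction of variance explained by the surrogate. Then

$$\underline\lambda=\rho,\qquad \overline\lambda=\frac{\rho}{1-(1-\rho)\gamma}.\tag{1}$$

For example, $\rho=0.1$ and $\gamma=0.8$ give $\overline\lambda\approx0.357$.

## 4 METHODS

### 4.1 From unbiased pseudo-outcomes to labels

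The construction uses a pair of random multipliers. The first perturbs a mean, and the second perturbs a variance.

**Proposition 1.** *Let $\eta\in(0,1)$, let $k\ge3$ be an integer, and put $\Lambda=1500k^{3/2}/\eta$. There is an explicit law $\mathsf m$ on at most $k+2$ points $(b,T)$ with*

$$0<T\le\Lambda^2,\qquad |b|\le\Lambda\sqrt k,\qquad \mathbb Eb^2=\mathbb ET=1+\eta,$$

*and with the following properties.*

*(a) If $|x|\le\sqrt k/(25\Lambda)$, then $|\mathbb Ee^{bx-Tx^2/2}-1-x|\le e^{-k}$.*

*(b) If $\Sigma\succ0$ and $0<a=\|\Sigma^{-1/2}z\|\le1/(25\Lambda)$, then*

$$\mathbb E\,\phi_{\Sigma-Tzz^\top}(x-bz)=\phi_\Sigma(x)\{1+z^\top\Sigma^{-1}x+\mathcal R(z^\top\Sigma^{-1}x/a)\},$$

*where $\|\mathcal R\|_{L^2(N(0,1))}\le e^{-2k}$.*

The right side of (b) is almost linear in $z$. Averaging it over a random $z$ therefore involves only the mean of $z$, and the rest of the unknown distribution drops out.

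**Algorithm 1.** *(Converter.)* The inputs are observations $\xi_i$, vectors $u_i\in\mathbb R^p$, numbers $h_i,\bar\nu_i,\lambda_i$, and a slack $\epsilon$. Set $\eta=\epsilon/10$, $\varkappa=1+5\eta$ and $k=\lceil\log^{1.1}n\rceil$.

**Step 1.** For each $i$, independently draw $(b_i,T_i)\sim\mathsf m$, $t_i\sim\mathrm{Exp}(1)$ and a group $l_i\in\{0,\dots,k\}$. The group probabilities are $q_0=1-\eta$ and $q_l=\eta/k$ for $l\ge1$. Put

$$D_l=I-q_l^{-1}\sum_{i:\,l_i=l}t_ih_iu_iu_i^\top,\qquad F_l=q_l^{-1}D_0\cdots D_{l-1},\qquad V_i=F_{l_i}u_i,$$

and draw

$$\hat\theta\sim N\Big(\sum_ib_i\xi_iV_i,\ \ \varkappa I-\sum_iT_i\xi_i^2V_iV_i^\top\Big).\tag{2}$$

**Step 2.** Draw $N_0\sim N(0,\varkappa I)$ and set

$$\tilde\theta=\hat\theta+\sqrt{(1-\eta)/\eta}\,N_0,\qquad \theta'=\hat\theta-\sqrt{\eta/(1-\eta)}\,N_0.$$

Initialize $J=(1-\eta)I/\varkappa$ and $U=J(\theta'-\tilde\theta)$. Let $\tilde\nu_i=\bar\nu_i+u_i^\top\tilde\theta$. Let $\mathsf q_i$ give probabilities $1-\lambda_i$, $\lambda_i(1-\tilde\nu_i)$ and $\lambda_i\tilde\nu_i$ to NA, 0 and 1. Put

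$$z_{i,\mathrm{NA}}=0,\qquad z_{iy}=\frac{y-\tilde\nu_i}{\tilde\nu_i(1-\tilde\nu_i)}\,u_i\quad(y=0,1).$$

**Step 3.** For $i=1,\dots,n$, draw $(y,b,T)$ with probability proportional to

$$\mathsf q_i(y)\,\mathsf m(b,T)\,\frac{\phi_{J-Tz_{iy}z_{iy}^\top}(U-bz_{iy})}{\phi_J(U)}.\tag{3}$$

Output $\tilde Y_i=y$, and replace $(U,J)$ by $(U-bz_{iy},\,J-Tz_{iy}z_{iy}^\top)$.

If a required matrix is not positive definite, or some $\tilde\nu_i\notin(0,1)$, return NA for all remaining units.

**Proposition 2.** *Fix $\epsilon\in(0,1)$ and $B\ge2$, and let $p\le n$. Suppose*

$$\|u_i\|\le B/\log^3n,\qquad h_i\in[0,B],\qquad \bar\nu_i,\lambda_i\in[0,1],\qquad \sum_ih_iu_iu_i^\top=I.$$

*For an unknown $\theta$, let $\nu_i=\bar\nu_i+u_i^\top\theta\in[1/B,1-1/B]$. Let the $\xi_i$ be independent, with $|\xi_i|\le B$ and*

$$\mathbb E\xi_i=h_iu_i^\top\theta,\qquad \sum_i\mathbb E\xi_i^2\,u_iu_i^\top\preceq I,\qquad \sum_i\frac{\lambda_iu_iu_i^\top}{\nu_i(1-\nu_i)}\preceq(1-\epsilon)I.$$

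*Then the output of Algorithm 1 is within negligible total variation of independent labels, where label $i$ is NA with probability $1-\lambda_i$ and is otherwise Bernoulli$(\nu_i)$.*

### 4.2 Surrogate-assisted imputation

Let $\hat\mu,\hat\rho,\hat\nu$ be trained on independent data, so that we may treat them as fixed. Let $\psi(w)\in\mathbb R^p$ be a vector of basis functions.

**Algorithm 2.** *(Surrogate-assisted imputation.)*

**Step 1.** Form $\hat\zeta_i=\hat\mu_i+R_i(Y_i-\hat\mu_i)/\hat\rho_i$, where a subscript $i$ denotes evaluation at unit $i$. Set

$$h_i=\frac{(1+\epsilon/2)\lambda_i}{\hat\nu_i(1-\hat\nu_i)},\qquad \xi_i=h_i(\hat\zeta_i-\hat\nu_i),\qquad G=\sum_ih_i\psi_i\psi_i^\top,\qquad u_i=G^{-1/2}\psi_i.$$

**Step 2.** Run Algorithm 1 with $\bar\nu_i=\hat\nu_i$ and slack $\epsilon/4$. Return $(W_i,\tilde Y_i)_{i\le n}$.

The algorithm takes polynomially many real arithmetic operations. It uses neither the propensity score nor the covariate density.

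## 5 THEORY

**Assumption 2.** *For some $\epsilon\in(0,1)$:*

*(a) $0\le\hat\mu\le1$, $c\le\hat\rho\le1$ and $c\le\lambda\le1$.*

*(b) $\sup_w\psi(w)^\top(\mathbb E\psi\psi^\top)^{-1}\psi(w)\le n/\log^6n$.*

*(c) $\lambda(w)\,\mathrm{Var}(\hat\zeta\mid W=w)\le(1-\epsilon)v(w)$ for all $w$.*

*(d) $\|\hat\nu-\nu\|_\infty\le c_0$, for a sufficiently small constant $c_0=c_0(c,\epsilon)$.*

If $\hat\mu$ and $\hat\rho$ are uniformly consistent, then (c) eventually holds whenever $\lambda\le(1-2\epsilon)\overline\lambda$.

**Theorem 1.** *Under Assumptions 1 and 2, the error of Algorithm 2 is at most*

$$C\sqrt n\,\Big\{\|(\hat\mu-\mu)(\hat\rho-\rho)\|_{L^2(P)}+\inf_\beta\|\nu-\hat\nu-\psi^\top\beta\|_{L^2(P)}\Big\}$$

*plus a negligible term. The constant $C$ depends only on $c$ and $\epsilon$.*

The first term is the doubly robust remainder, and it vanishes when $\rho$ is known. If $\hat\nu$ is a series estimator in the basis $\psi$, the second term is the approximation error of $\nu$.

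For example, let $X\in[0,1]^d$, let the density of $W$ be bounded above and below, and let $\nu$ be $\alpha$-Hölder in each arm. Piecewise polynomials with $p\asymp n/\log^6n$ make the second contribution $O(n^{1/2-\alpha/d}\log^{6\alpha/d}n)$. The theorem also covers linear probability models of growing dimension that satisfy (b), for which the second term is zero.

To study optimality, we use a local model.

**Assumption 3.** *A known reference law $P_0$ satisfies Assumption 1 and $c\le\mu_0\le1-c$. Under $P_0$, the variable $W$ has density between $c$ and $1/c$ on $[0,1]^d\times\{0,1\}$. For $L,r\in(0,c/2]$, the model $\mathcal P(L,r)$ consists of the laws with the same $\rho$ and the same law of $W$ such that*

$$\max_{a}\|\nu(\cdot,a)-\nu_0(\cdot,a)\|_{C^\alpha}\le L,\qquad \Big|\frac{dP(s\mid y,w)}{dP_0(s\mid y,w)}-1\Big|\le r.$$

The radius $r$ is the accuracy of a black-box model for the surrogates. No smoothness is imposed on its error. Let $\Delta_n(\lambda)$ be the smallest worst-case error over $\mathcal P(L,r)$ of any imputation rule. The benchmarks $\underline\lambda$ and $\overline\lambda$ are now evaluated at $P_0$.

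**Theorem 2.** *Let Assumption 3 hold, with $L$ and $r$ fixed.*

*(a) If $\lambda\le\underline\lambda$ almost surely, then $\Delta_n(\lambda)=0$.*

*(b) Suppose $\lambda>\underline\lambda$ with positive probability. Then*

- *$\Delta_n(\lambda)\to1$ if $\alpha<d/2$;*
- *$\liminf\Delta_n(\lambda)>0$ if $\alpha=d/2$;*
- *$\Delta_n(\lambda)\gtrsim n^{1/2-\alpha/d}/\sqrt{\log n}$ if $\alpha>d/2$.*

*(c) If $\alpha>d/2$, $c\le\lambda\le(1-\epsilon)\overline\lambda$, and $L,r$ are small enough in terms of $c$ and $\epsilon$, then*

$$\Delta_n(\lambda)\lesssim n^{1/2-\alpha/d}\log^{6\alpha/d}n.$$

*(d) If $\lambda>\overline\lambda$ with positive probability, then $\liminf\Delta_n(\lambda)>0$ for every $\alpha$.*

Thus the attainable labeling fraction is $\overline\lambda$ above the threshold, and $\underline\lambda$ at or below it. Below the threshold, surrogates can still improve particular estimators. They cannot produce any further fraction of outcomes that is valid for all of them.

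We say that a rule *only fills in blanks* if it keeps every $W_i$ and returns $\tilde Y_i=Y_i$ whenever $R_i=1$. Let $\Delta_n^{\mathrm{fill}}(\lambda)$ be the smallest worst-case error among such rules.

**Theorem 3.** *Let Assumption 3 hold with $\alpha>d/2$ and $r=r_0n^{-\kappa}$, where $\kappa\ge0$. Let $\rho$ and $\lambda$ be constants with $\rho<\lambda$.*

*(a) If $\kappa>d/(4\alpha)$, $\lambda\le(1-\epsilon)\inf_w\overline\lambda(w)$, and $L$ is small enough, then $\Delta_n^{\mathrm{fill}}(\lambda)\to0$.*

*(b) If $\kappa<d/(4\alpha)$, then $\liminf\Delta_n^{\mathrm{fill}}(\lambda)>0$.*

By Theorem 2(c), rules that overwrite succeed for every $\kappa\ge0$ when $L$ and $r_0$ are small. Altering or deleting observed outcomes is therefore necessary for any gain when $\kappa<d/(4\alpha)$.

The reason is as follows. A valid rule must calibrate the surrogates on the labeled units in about $p=n^{d/(2\alpha)}$ directions. An error of size $r$ in the surrogate model correlates the filled-in outcomes with the retained ones in each direction. The total effect has size $r\sqrt p$. All proofs are in the Appendix.

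## 6 CONCLUSION

For binary outcomes, we have determined how much surrogate information can be turned into data that any complete-data method may treat as real. Three quantities govern the answer: the efficiency bound, the smoothness $d/2$, and, when observed outcomes must be kept, the precision $n^{-d/(4\alpha)}$.

The results are asymptotic. The constants in Proposition 1 are large, and we make no claim about performance at moderate sample sizes. We leave open the boundary cases $\lambda=\overline\lambda$ and $\kappa=d/(4\alpha)$, nonbinary outcomes, and Theorem 3 under surrogate-dependent labeling.

## REFERENCES

Angelopoulos, A., Bates, S., Fannjiang, C., Jordan, M., and Zrnic, T. Prediction-powered inference. *Science*, 382, 2023.

Anonymous. SA-Learner: Surrogate-assisted meta-learner with missing outcomes. Manuscript under review, n.d.

Axelrod, B., Garg, S., Sharan, V., and Valiant, G. Sample amplification: Increasing dataset size even when learning is impossible. *ICML*, 2020.

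Axelrod, B., Garg, S., Han, Y., Sharan, V., and Valiant, G. On the statistical complexity of sample amplification. *Annals of Statistics*, 52, 2024.

Brown, L. and Low, M. Asymptotic equivalence of nonparametric regression and white noise. *Annals of Statistics*, 24, 1996.

Brown, L. and Zhang, C.-H. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Annals of Statistics*, 26, 1998.

Eldan, R., Mikulincer, D., and Zhai, A. The CLT in high dimensions: Quantitative bounds via martingale embedding. *Annals of Probability*, 48, 2020.

Grama, I. and Nussbaum, M. Asymptotic equivalence for nonparametric generalized linear models. *Probability Theory and Related Fields*, 111, 1998.

Ji, W., Lei, L., and Zrnic, T. Predictions as surrogates: Revisiting surrogate outcomes in the age of AI. arXiv:2501.09731, 2025.

Jirak, M., Meister, A., and Rohde, A. Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274, 2026.

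Kallus, N. and Mao, X. On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. *JRSS B*, 87, 2024.

Le Cam, L. Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics*, 35, 1964.

Lou, M., Bresler, G., and Pananjady, A. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.

Lou, M., Bresler, G., and Pananjady, A. Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250, 2025.

Mammen, E. Bootstrap and wild bootstrap for high dimensional linear models. *Annals of Statistics*, 21, 1993.

Meng, X.-L. Multiple-imputation inferences with uncongenial sources of input. *Statistical Science*, 9, 1994.

Nussbaum, M. Asymptotic equivalence of density estimation and Gaussian white noise. *Annals of Statistics*, 24, 1996.

Rasines, D. G. and Young, G. A. Splitting strategies for post-selection inference. *Biometrika*, 110, 2023.

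Reiß, M. Asymptotic equivalence for nonparametric regression with multivariate and random design. *Annals of Statistics*, 36, 2008.

Robins, J., Rotnitzky, A., and Zhao, L. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 89, 1994.

Rogan, W. and Gladen, B. Estimating prevalence from the results of a screening test. *American Journal of Epidemiology*, 107, 1978.

Rubin, D. *Multiple Imputation for Nonresponse in Surveys*. Wiley, 1987.

Tropp, J. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

Xia, E. and Wainwright, M. Prediction aided by surrogate training. arXiv:2412.09364, 2024.

Zhao, S. and Candès, E. Imputation-powered inference. arXiv:2509.13778, 2025.

## A APPENDIX

We use matrix Bernstein (Tropp, 2012, Theorem 1.4) in the following form. Let $M_i$ be independent positive semidefinite $p\times p$ matrices with $\|M_i\|\le H$ and $\|\sum\mathbb EM_i\|\le C$. Then

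$$\mathbb P\Big(\Big\|\sum(M_i-\mathbb EM_i)\Big\|>x\Big)\le2p\exp\Big(-\frac{x^2}{2H(C+x)}\Big).$$

In particular, with $k=\lceil\log^{1.1}n\rceil$:

**(MB)** If $p\le n$ and $kH\le1$, the deviation is at most $\sqrt{kH}$, except with negligible probability.

### A.1 Proof of Proposition 1

Define $H_m(b,T)$ by $e^{bx-Tx^2/2}=\sum_mH_m(b,T)x^m/m!$, and let $\mathrm{He}_m=H_m(\cdot,1)$ be the Hermite polynomials. For standard normal $N$, we have $H_m(b,T)=\mathbb E(b+\mathrm i\sqrt TN)^m$. Hence

$$|H_m(b,T)|\le(|b|+\sqrt{mT})^m.\tag{4}$$

Write $(1+x)e^{-x+x^2/2}=1+\sum_{m\ge3}g_mx^m$. Cauchy's estimate on the unit circle gives $|g_m|\le9$.

Let $N_k$ have the $(k+1)$-point Gauss–Hermite law. It matches the standard normal moments through order $2k+1$, and $|N_k|\le2\sqrt k$. Put $\ell=\Lambda/3$, and reweight this law by

$$1+\frac{\ell^2}{\eta}\sum_{m=3}^kg_m\ell^{-m}\mathrm{He}_m(N_k).$$

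By (4), the weight differs from one by at most $486k^{3/2}/(\eta\ell)<1$. It has mean one, so it defines a random variable $N'$. By orthogonality, $\mathbb E\,\mathrm{He}_m(N')$ is zero for $m=1,2$ and equals $m!\,g_m\ell^{2-m}/\eta$ for $3\le m\le k$.

Take $(b,T)=(1+\ell N',1+\ell^2)$ with probability $\eta/\ell^2$, and $(b,T)=(1,1)$ otherwise. The bounds on $b$ and $T$ hold, and $\mathbb ET=1+\eta$. Moreover,

$$\mathbb Ee^{bx-Tx^2/2}=e^{x-x^2/2}\Big(1+\sum_{m=3}^kg_mx^m+O(x^{k+1})\Big)=1+x+O(x^{k+1}).$$

Thus $\mathbb EH_1=1$ and $\mathbb EH_m=0$ for $2\le m\le k$. In particular, $\mathbb Eb^2=\mathbb ET$.

For $m>k$, (4) gives $|H_m|\le(2\Lambda\sqrt m)^m$. Using $m!\ge(m/e)^m$, the error in (a) is at most $\sum_{m>k}(2e/25)^m\le e^{-k}$.

For (b), whitening and rotation reduce the claim to one dimension. If $N''\sim N(ab,1-a^2T)$, then $\mathbb E\,\mathrm{He}_m(N'')=a^mH_m(b,T)$. Therefore, in $L^2(N(0,1))$,

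$$\frac{\phi_{1-a^2T}(x-ab)}{\phi_1(x)}=\sum_m\frac{a^mH_m(b,T)}{m!}\mathrm{He}_m(x).$$

Averaging over $(b,T)$ leaves $1+ax+\mathcal R(x)$, with

$$\|\mathcal R\|^2\le\sum_{m>k}(4ea^2\Lambda^2)^m\le e^{-4k}.\qquad\square$$

### A.2 Proof of Proposition 2

Let $\delta=B/\log^3n$. Then $\Lambda=O(k^{3/2})$ and $k^{5/2}\delta\to0$.

**Concentration in Step 1.** Except with negligible probability, every $t_i\le k$. Apply (MB) with $t_i\wedge k$ in place of $t_i$ and $H=O(k^2\delta^2)$. This gives $\|D_l\|\le Ck^{3/2}\delta$ for all $l$. Consequently

$$\|F_0\|\le2,\qquad \sum_{l\ge1}\|F_l\|=o(1).\tag{5}$$

Next apply (MB) with $H=O(k^3\delta^2)$. Group 0 contributes at most

$$\Big\{\frac{1+\eta}{1-\eta}+o(1)\Big\}I\preceq(1+3\eta+o(1))I$$

to $\sum T_i\xi_i^2V_iV_i^\top$. Also $\|\sum_iT_i\xi_i^2u_iu_i^\top\|=O(1)$, so by (5) the other groups contribute $o(1)$. Hence the covariance in (2) is at least $\eta I$, except with negligible probability.

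**The law of $\hat\theta$.** Condition on the group assignments, and process the units in order of their groups. Then $V_i$ is determined before unit $i$ is processed. Starting from $(M,\Sigma)=(0,\varkappa I)$, update

$$M\leftarrow M+(b_i\xi_i-t_i\mathbb E\xi_i)V_i,\qquad \Sigma\leftarrow\Sigma-T_i\xi_i^2V_iV_i^\top.$$

Stop if $\Sigma\not\succeq\eta I$ or if the next $F_l$ has norm greater than 2. We have just shown that stopping has negligible probability.

Consider one update, and put $f(t)=\phi_\Sigma(x-M+t(\mathbb E\xi_i)V_i)$. Average the updated density $\phi_\Sigma(x-M)$ over $(b_i,T_i)$. Proposition 1(b) applies with $z=\xi_iV_i$, because $\Lambda\delta\to0$. Up to $e^{-2k}$ in $L^1(dx)$, the average is

$$(1-\xi_iV_i^\top\nabla)\phi_\Sigma\big(x-M+t_i(\mathbb E\xi_i)V_i\big),$$

where $(M,\Sigma)$ is the state before the update. Averaging over $\xi_i$ gives $f(t_i)-f'(t_i)$. Averaging over $t_i$ then gives

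$$\int_0^\infty e^{-t}\{f(t)-f'(t)\}\,dt=f(0).$$

So each update changes the mixture density by at most $e^{-2k}$ in $L^1$. The final mixture of $N(M,\Sigma)$ is therefore within negligible distance of $N(0,\varkappa I)$.

By telescoping,

$$\sum_it_i(\mathbb E\xi_i)V_i=\sum_{l=0}^kD_0\cdots D_{l-1}(I-D_l)\theta=\theta-D_0\cdots D_k\theta.$$

We have $\|\theta\|^2=\sum h_i(u_i^\top\theta)^2\le Bn$, so $D_0\cdots D_k\theta$ is negligible. Such a shift has negligible effect on a Gaussian with covariance at least $\eta I$. Thus $\hat\theta$ is within negligible distance of $N(\theta,\varkappa I)$. From now on we assume that it has exactly this law.

**Step 2.** The variables $\tilde\theta$ and $\theta'$ are independent Gaussians. Put $\vartheta=\theta-\tilde\theta$. Except with negligible probability,

$$|u_i^\top\vartheta|\le\sqrt{2k}\,\|u_i\|\quad\text{for all }i.\tag{6}$$

Condition on a value of $\tilde\theta$ satisfying (6). Then $\max_i|\tilde\nu_i-\nu_i|=o(1)$ and $U\sim N(J\vartheta,J)$. The desired probability of label $y$ is $\mathsf q_i(y)(1+x_{iy})$, where $x_{iy}=z_{iy}^\top\vartheta$. Also $\sum_y\mathsf q_i(y)z_{iy}=0$.

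**Step 3.** Suppose that, given the triples drawn so far, $U\sim N(J\vartheta,J)$ with $\eta I\preceq J\preceq I$.

By Proposition 1(b), the weights (3) sum to

$$1+\sum_{y=0,1}\mathsf q_i(y)\,\mathcal R_y(z_{iy}^\top J^{-1}U/a_y),\qquad a_y=\|J^{-1/2}z_{iy}\|\ge\|z_{iy}\|.$$

(Terms with $z_{iy}=0$ have no remainder.) The argument of $\mathcal R_y$ is $N(x_{iy}/a_y,1)$, and $(x_{iy}/a_y)^2\le2k$ by (6). Cauchy–Schwarz gives $\mathbb E|\mathcal R_y|\le e^{-2k}e^{k}$. Omitting the normalization in (3) therefore costs at most $e^{-k}$ in $L^1$.

The density of $U$ is $\phi_J(U)\exp(U^\top\vartheta-\vartheta^\top J\vartheta/2)$. Multiply it by (3), and write $(U',J')$ for the updated state. The product is exactly

$$\underbrace{\mathsf q_i(y)\,\mathsf m(b,T)\,e^{bx_{iy}-Tx_{iy}^2/2}}_{\mathsf n_i(y,b,T)}\ \cdot\ \phi_{J'}(U'-J'\vartheta).$$

By Proposition 1(a), the $y$-marginal of $\mathsf n_i$ is within $e^{-k}$ of the desired law.

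By induction, and as long as $J\succeq\eta I$, the algorithm is within $O(ne^{-k})$ of an ideal process. In that process the triples are independent with the normalized laws $\mathsf n_i$, and $U$ remains $N(J\vartheta,J)$ given the triples.

It remains to check that $J\succeq\eta I$ throughout the ideal process. We have $|bx_{iy}|=O(\Lambda k\delta)=o(1)$. The expected total decrease of $J$ is therefore at most

$$(1+o(1))(1+\eta)\sum_i\frac{\lambda_iu_iu_i^\top}{\tilde\nu_i(1-\tilde\nu_i)}\preceq(1-9\eta+o(1))I.$$

By (MB), the actual decrease obeys the same bound, except with negligible probability. Initially $J\succeq(1-6\eta)I$, so $J\succeq\eta I$ throughout. $\square$

### A.3 Proof of Theorem 1

The algorithm depends on $\psi$ only through its span, so assume $\mathbb E\psi\psi^\top=I$. Then $p\le n/\log^6n$. By (MB), except with negligible probability, $G\succeq nI/C$ and hence $\|u_i\|\le C/\log^3n$. Condition on a design with this property.

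Fix $\beta$, and put $\nu_i^\circ=\hat\nu_i+\psi_i^\top\beta$ and $m_i=\mathbb E[\hat\zeta_i\mid W_i]$. A direct calculation gives

$$m_i-\nu_i=\mathbb E[(\rho/\hat\rho-1)(\mu-\hat\mu)\mid W_i].$$

Define

$$\mathcal D^2=\sum_i\{(m_i-\nu_i^\circ)^2+(\nu_i-\nu_i^\circ)^2\}.$$

By Jensen's inequality, it suffices to bound the conditional error by $C\mathcal D$ plus a negligible term. This is trivial if $\mathcal D>c_0$, so assume $\mathcal D\le c_0$.

We have $\hat\zeta_i\ge1$ when $R_i=Y_i=1$, and $\hat\zeta_i\le0$ when $R_i=1$ and $Y_i=0$. Each event has conditional probability at least $c^2$. Thus $\mathrm{Var}(\hat\zeta_i\mid W_i)\ge c^2/4$.

Reweight the conditional law of $\hat\zeta_i$ by

$$1+\frac{(\nu_i^\circ-m_i)(\hat\zeta_i-m_i)}{\mathrm{Var}(\hat\zeta_i\mid W_i)}.$$

For small $c_0$ this is a probability law with mean $\nu_i^\circ$. The sum of the chi-square divergences is $O(\mathcal D^2)$, so the product law changes by $O(\mathcal D)$ in total variation. Replacing $\nu_i$ by $\nu_i^\circ$ in the target also costs $O(\mathcal D)$.

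Under the reweighted laws, $\mathbb E\xi_i=h_iu_i^\top\theta$ with $\theta=G^{1/2}\beta$. For small $c_0$, Assumption 2 gives

$$\mathbb E\xi_i^2\le h_i\{(1+\epsilon/2)(1-\epsilon)+O(c_0)\}\le h_i,\qquad \frac{\lambda_i}{\nu_i^\circ(1-\nu_i^\circ)}\le(1-\epsilon/4)h_i.$$

Proposition 2 completes the proof. $\square$

### A.4 Proof of Theorem 2

**(a)** Keep each observed outcome with probability $\lambda(W)/\rho(W,S)$. The result has law exactly $Q_\lambda^n$.

**(c)** Apply Theorem 1 with $(\hat\mu,\hat\rho,\hat\nu)=(\mu_0,\rho,\nu_0)$. Throughout the model, the conditional variance of $\hat\zeta$ is $\sigma_0^2+O(L+r)$. So Assumption 2 holds with $\epsilon/2$ in place of $\epsilon$ when $L$ and $r$ are small. Piecewise polynomials approximate $\nu-\nu_0$ uniformly to $O(p^{-\alpha/d})$ and have leverage $O(p)$. Take $p\asymp n/\log^6n$.

**(d)** Since smooth functions are dense in $L^2$, there is a smooth $h$ with $\mathbb E[h^2(\lambda-\overline\lambda)/v_0]>0$. Multiply the conditional law of $(S,Y)$ under $P_0$ by

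$$1+\frac{h(W)}{\sqrt n\,\sigma_0^2(W)}\Big\{\mu_0-\nu_0+\frac{Y-\mu_0}{\rho}\Big\}.$$

The new law has $\nu=\nu_0+h/\sqrt n$, and it belongs to the model for large $n$. Its observed-data likelihood ratio is $1+h(\zeta-\nu_0)/(\sqrt n\,\sigma_0^2)$, with $\zeta$ evaluated at $P_0$.

The Fisher information for this perturbation is $\mathbb E[h^2\overline\lambda/v_0]$ in the observed data and $\mathbb E[h^2\lambda/v_0]$ in the target. By local asymptotic normality, the total variation between the perturbed and reference samples tends to $2\Phi(\sqrt{\mathcal I}/2)-1$, where $\mathcal I$ is the information and $\Phi$ is the normal distribution function. This limit is strictly larger in the target. Randomization cannot increase total variation, so $2\liminf\Delta_n$ is at least the difference of the two limits.

**(b)** *Construction.* There is $c_1>0$ such that, for $w$ in a set of positive measure, the set $B_w=\{s:\rho(w,s)\le\lambda(w)-c_1\}$ has conditional probability at least $c_1$. For all other $w$, let $B_w$ be the whole surrogate space. Put

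$$\varpi(w,s)=\frac{1\{s\in B_w\}}{P_0(B_w\mid w)},\qquad \bar\rho(w)=\mathbb E_0[\rho\varpi\mid w].$$

By Lebesgue differentiation, some cube $\mathcal K$ in one treatment arm satisfies $\mathbb E[(\lambda-\bar\rho)1_{\mathcal K}]>0$.

Divide $\mathcal K$ into $M\sim C_0n$ equal cubes, called cells, where $C_0$ is a large constant. Let $\chi_j$ be the rescaling to cell $j$ of a fixed nonzero smooth bump with values in $[0,1]$ and support inside the unit cube. Put $\chi=\sum_j\chi_j$. Rescaled periodic functions converge weakly to their mean. Hence $\mathbb E[(\lambda-\bar\rho)\chi]\ge2c_2$ for large $n$, with $c_2>0$ not depending on $C_0$.

Draw independent uniform signs $\omega_j$. Keep the law of $(W,S)$, and set

$$\mu_\omega=\mu_0+t\,\varpi\sum_j\omega_j\chi_j,\qquad t\asymp n^{-\alpha/d}.$$

Then $\nu_\omega=\nu_0+t\sum_j\omega_j\chi_j$. For a small enough constant in $t$ and large $n$, all these laws belong to the model.

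Given an output data set, put $a_j=2\tilde Y-1$ if cell $j$ contains exactly one unit and that unit has a label $\tilde Y$. Otherwise put $a_j=0$. We compare the laws of $\Gamma=\sum_j\omega_ja_j$ under real and imputed data. Their total variation is at most the worst-case error of the rule.

*Means.* Under the target, a unit shares its cell with probability $O(1/C_0)$. For large $C_0$,

$$\mathbb E\Gamma\ge2tn\{\mathbb E[\lambda\chi]-c_2\}.$$

Now consider any imputation rule. Given the observed data and the output, the signs are independent. Their means $m_j$ depend only on the observed data. The quantity $\mathbb E|m_j|$ is the total variation between the laws of the data given $\omega_j=1$ and given $\omega_j=-1$. By subadditivity it is at most $2tn\,\mathbb E[\bar\rho\chi_j]$. Therefore

$$\mathbb E\Gamma\le\mathbb E\sum_j|m_j|\le2tn\,\mathbb E[\bar\rho\chi].$$

The two means differ by at least $2c_2tn$.

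*The case $\alpha\ge d/2$.* In either experiment, one observation changes the posterior log odds of its cell by $O(t)$. Thus the posterior means satisfy $\sum_j|m_j|\le Ctn=O(\sqrt n)$. By Hoeffding's inequality, $\Gamma-\sum_ja_jm_j$ is sub-Gaussian at scale $\sqrt M$.

So $\Gamma/\sqrt n$ is uniformly sub-Gaussian in both experiments. Two such laws at total variation $\Delta$ have means within $C\Delta\sqrt{\log(2/\Delta)}$, by maximal coupling. Hence

$$t\sqrt n\le C\Delta\sqrt{\log(2/\Delta)},$$

which gives both claims for $\alpha\ge d/2$.

*The case $\alpha<d/2$.* Given $\omega$, changing one unit changes $\sum_j|m_j|$ in the observed experiment, and $\Gamma$ in the target, by $O(1)$. The conditional mean of each is a sum of $M$ independent bounded functions of the signs. Each therefore has variance $O(n)$, by the Efron–Stein inequality.

Under imputation, $\Gamma\le\sum_j|m_j|+O_p(\sqrt n)$. The gap $2c_2tn$ is much larger than $\sqrt n$, so the total variation tends to one. $\square$

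### A.5 Proof of Theorem 3(a)

Choose a piecewise polynomial basis of dimension $p\asymp n^{\pi}$, where $d/(2\alpha)<\pi<\min(1,2\kappa)$. Normalize it so that $\mathbb E\psi\psi^\top=I$.

Replace $\nu$ by its approximation $\nu_0+\psi^\top\beta$, keeping the law of $S$ given $(Y,W)$. This changes both the sample and the target by $O(\sqrt n\,p^{-\alpha/d})=o(1)$ in total variation. We may therefore assume $\nu=\nu_0+\psi^\top\beta$, with $\|\nu-\nu_0\|_\infty=O(L)$.

**The rule.** By (1) and $\overline\lambda\ge\lambda>\rho$, the explained fraction $\gamma(w)$ under $P_0$ is bounded away from zero. Define the calibrated surrogate

$$g=\nu_0+(\mu_0-\nu_0)/\gamma.$$

This is the misclassification correction of Rogan & Gladen (1978), and it satisfies $\mathbb E_0[g\mid Y,W]=Y$. Put $h(w)=(1+\epsilon/2)(\lambda-\rho)/v_0(w)$ and

$$\xi_i=h(W_i)\Big\{\frac{1-R_i}{1-\rho}(g_i-\nu_{0i})-\frac{R_i}{\rho}(g_i-Y_i)\Big\},$$

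$$h_i=\frac{1-R_i}{1-\rho}\,h(W_i),\qquad \lambda_i=\frac{1-R_i}{1-\rho}(\lambda-\rho).$$

Form $G$ and $u_i$ from these $h_i$ as in Algorithm 2. Run Algorithm 1 with $\bar\nu_i=\nu_{0i}$ and slack $\epsilon/4$. Use its labels for the units with $R_i=0$, and keep all observed outcomes.

**Conditional moments.** Let $\mathcal F$ be generated by $(W_i,R_i,R_iY_i)_{i\le n}$. Under $P$, write $\mathbb E[g\mid Y=y,W=w]=y+d_y(w)$, so that $|d_y|\le Cr$. Then

$$\mathbb E[\xi_i\mid\mathcal F]=h_i\psi_i^\top\beta+e_i,$$

where

$$e_i=h(W_i)\Big\{\frac{1-R_i}{1-\rho}\,\mathbb E[d_Y(W)\mid W=W_i]-\frac{R_i}{\rho}\,d_{Y_i}(W_i)\Big\}.$$

The $e_i$ are $\mathcal F$-measurable and bounded by $Cr$. Given the design, they are independent with mean zero.

Under $P_0$, we have $\mathrm{Var}(g\mid w)=v_0/\gamma$ and $\mathbb E[(g-Y)^2\mid w]=v_0(1-\gamma)/\gamma$. By (1),

$$\frac{v_0}{\gamma(1-\rho)}+\frac{v_0(1-\gamma)}{\gamma\rho}=\frac{v_0}{\overline\lambda-\rho}.$$

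Also $\lambda-\rho\le(1-\epsilon)(\overline\lambda-\rho)$. For small $L$ and large $n$, it follows that

$$\mathbb E[(\xi_i-e_i)^2\mid W_i]\le(1-\epsilon/4)h(W_i),\qquad \mathbb E[h_i\mid W_i]=h(W_i).$$

By (MB), except with negligible probability,

$$G\succeq nI/C,\qquad \sum_iu_iu_i^\top\preceq CI,\qquad \sum_i\mathbb E[(\xi_i-e_i)^2\mid\mathcal F]\,u_iu_i^\top\preceq I.$$

Moreover $\lambda_i/v(W_i)\le(1-\epsilon/4)h_i$ for small $L$.

Thus Proposition 2 applies conditionally on $\mathcal F$ to the ideal inputs $\xi_i-e_i$. With these inputs, each blank is filled with probability $(\lambda-\rho)/(1-\rho)$ by an independent Bernoulli$(\nu(W_i))$ label, up to negligible error. Together with the retained outcomes, this gives $Q_\lambda^n$.

**Actual versus ideal inputs.** Use the same multipliers and groups for both inputs. Only the Gaussian law (2) changes. Work on the event of Section A.2 on which (5) holds and the ideal covariance is at least $\eta I$.

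The means differ by at most

$$Cn^{-1/2}\sum_{l=0}^k\Big\|\sum_{i:\,l_i=l}b_ie_i\psi_i\Big\|.$$

The $e_i$ are independent and centered given the design, and $\mathbb Eb_i^2\le2$. This bound therefore has expectation $O(kr\sqrt p)$.

Since $|\xi_i^2-(\xi_i-e_i)^2|\le Cr$, the covariances differ by $O(\Lambda^2r)$ in operator norm. In Frobenius norm they differ by $O(k^3r\sqrt p)$.

For Gaussians one of which has covariance at least $\eta I$, total variation is at most a constant times the sum of the mean difference and the Frobenius covariance difference. The additional error is thus $O(k^3r\sqrt p)=o(1)$. $\square$

### A.6 Proof of Theorem 3(b)

Suppose that, along a subsequence, some rule that only fills in blanks has worst-case error $\Delta\to0$. Write $\tilde R_i=1\{\tilde Y_i\ne\mathrm{NA}\}$.

Take $p\asymp n^{d/(2\alpha)}$ equal cubes in one treatment arm. Let $\chi(w)\in\mathbb R^p$ collect rescaled smooth bumps on these cubes, normalized so that $\mathbb E[\chi\chi^\top/v_0]=I$. The supports are disjoint, and $\|\chi\|^2\le Cp$. Define

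$$f_1=\frac{Y-\mu_0}{\mathbb E_0[\mu_0(1-\mu_0)\mid W]},\qquad f_Y=\frac{Y-\nu_0}{v_0},\qquad f_\perp=f_1-f_Y.$$

These functions are bounded. Since $\mathbb E_0[f_1\mid W]=0$ and $\mathbb E_0[Yf_1\mid W]=1$, we have $\mathbb E_0[f_\perp\mid Y,W]=0$. Put

$$U[f]=\frac1{\sqrt n}\sum_iR_if(Z_i)\chi(W_i),\qquad \Xi=\frac1{\sqrt n}\sum_i\tilde R_i\,f_Y(W_i,\tilde Y_i)\,\chi(W_i).$$

Fix a small $\varepsilon>0$, and let $\bar\Xi=\Xi\,1\{\|\Xi\|^2\le(1+\varepsilon)\lambda p\}$. Under the target at $P_0$, the variable $\|\Xi\|^2$ has mean $\lambda p$ and variance $O(p+p^2/n)$. Hence $\mathbb E\|\bar\Xi\|^2/p\to\lambda$ there.

**Step 1: the rule must use the surrogates of labeled units.** Let $\omega$ be uniform on $\{-1,1\}^p$. Multiply the conditional law of $(S,Y)$ by

$$1+\varepsilon(np)^{-1/2}\,\omega^\top\chi(W)\,f_1.$$

This keeps the law of $S$ given $W$, and it changes $\nu$ by $\varepsilon(np)^{-1/2}\omega^\top\chi$. That change has Hölder norm $O(\varepsilon n^{-1/2}p^{\alpha/d})\le L$ for small $\varepsilon$. The law of $S$ given $(Y,W)$ changes by a factor $1+O(n^{-1/2})$, and $n^{-1/2}=o(r)$. So these laws belong to the model.

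For independent centered variables $x_i$,

$$\mathbb E\Big\{\prod_i(1+x_i)-1-\sum_ix_i\Big\}^2=\prod_i(1+\mathbb Ex_i^2)-1-\sum_i\mathbb Ex_i^2.$$

Consequently, up to $O(\varepsilon^2)$ in $L^2$, the likelihood ratio of the observed sample is $1+\varepsilon p^{-1/2}\omega^\top U[f_1]$. That of the target sample is $1+\varepsilon p^{-1/2}\omega^\top\Xi$.

Consider the statistic $p^{-1/2}\omega^\top\bar\Xi$. When $\omega$ is independent of the data, it has mean zero and bounded fourth moment. By Cauchy–Schwarz, it therefore has bounded second moment in both perturbed experiments. Its two means then differ by $O(\sqrt\Delta)$. Computing these means with the likelihood ratios gives

$$p^{-1}\mathbb E_0\,\bar\Xi^\top U[f_1]\ge\lambda-C\varepsilon-C\sqrt\Delta/\varepsilon-o(1),$$

where $\mathbb E_0$ refers to the rule applied to data from $P_0$.

On the other hand, $\mathbb E_0\|U[f_Y]\|^2=\rho p$. Hence

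$$p^{-1}\mathbb E_0\,\bar\Xi^\top U[f_Y]\le\sqrt{(1+\varepsilon)\lambda\rho}.$$

Because $\lambda>\rho$, we can fix $\varepsilon$ so that $p^{-1}\mathbb E_0\,\bar\Xi^\top U[f_\perp]$ is bounded below by a positive constant.

Split $f_\perp$ according to the value of $Y$. For some $y^*\in\{0,1\}$, the vector $U^*=U[1\{Y=y^*\}f_\perp]$ inherits half of this bound. The variable $\bar\Xi^\top U^*/p$ has bounded second moment. By Cauchy–Schwarz, there are constants $c_3,c_4>0$ with

$$\mathbb P_0(\bar\Xi^\top U^*\ge c_3p)\ge c_4.\tag{7}$$

**Step 2: this use can be detected.** Define a bounded function $j$ by

$$j(w,s,y^*)=f_\perp(w,s,y^*),\qquad j(w,s,1-y^*)=-f_\perp(w,s,y^*)\frac{P_0(y^*\mid w,s)}{P_0(1-y^*\mid w,s)}.$$

Then $\mathbb E_0[j\mid S,W]=0$ and $\mathbb E_0[j\mid Y,W]=0$.

Partition the space of $W$ so finely that the $W_i$ lie in distinct cells with probability at least $1-1/n$. Let $\varsigma(w)$ be an independent uniform sign on each cell. Multiply the conditional law of $(S,Y)$ by $1+r'\varsigma(W)j$, where $r'=r/C$ and $C\ge\|j\|_\infty$. These laws belong to the model. They all have $\nu=\nu_0$, so they share one target.

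Work on the event that the cells are distinct. The observed sample has the same marginal law there as under $P_0$, so (7) persists up to $o(1)$. Given the sample and the output, the signs $\varsigma(W_i)$ are independent with means $r'R_ij(Z_i)$. Consider

$$\Gamma=\frac1{\sqrt n}\sum_i\varsigma(W_i)\,1\{\tilde Y_i=y^*\}\,\chi(W_i)^\top\bar\Xi,$$

which is a function of the output and the parameter.

The rule keeps every observed outcome, so the conditional mean of $\Gamma$ is exactly $r'\bar\Xi^\top U^*$. Its conditional variance is at most

$$\|\bar\Xi\|^2\,\Big\|\frac1n\sum_i\chi(W_i)\chi(W_i)^\top\Big\|,$$

which is $O(p)$ with probability tending to one, by (MB).

Since $\kappa<d/(4\alpha)$, we have $r'p/\sqrt p\to\infty$. By (7) and Chebyshev's inequality, under imputation

$$\mathbb P(\Gamma\ge c_3r'p/2)\ge c_4-o(1).$$

Under the target, the signs are independent of the data. There $\Gamma$ has conditional mean zero and the same variance bound, so this probability tends to zero. Hence $\Delta\ge c_4-o(1)$, a contradiction. $\square$
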